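# Detecting Links Between Many Clusters: Sample Size Limits for Epistatic Mixtures

Claude

*Autonomous unpublished manuscript*

In an epistatic mixture with a common covariance, each cluster mean is a sum of at most $g$ primary means. Zhang (2013) proposed a test for such links and studied it for a fixed number of clusters. We determine how many observations any test needs when that number grows. We construct a random epistatic mixture of order proportional to $m$, and compare it with a Gaussian mixture that has the same weights and independent uniform means. Both have about $m^g/g!$ equally weighted spherical clusters and a miscellaneous cluster of fixed positive weight. The dimension $p$ and $g\ge2$ are fixed, and the noise level satisfies $\sigma^p=m^{-\alpha}$. Up to logarithmic factors, the sample size that is necessary and sufficient for telling the two apart is $\max\{m,\min(m^{g-\alpha/4},m^{g+1-\alpha})\}$. For $\alpha\le4$, low-degree statistics, which include all $U$-statistics of bounded order, need about $m^{g-\alpha/4}$ observations, and a statistic of degree four attains this. Low-degree statistics fall short of the optimal test by a power of $m$ exactly when $\alpha>4/3$, apart from the case $g=2$, $\alpha\ge4$.

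KEY WORDS: Additive energy; Detection boundary; Epistatic link; Finite mixture; Lindeberg replacement; Low-degree statistic.

## 1. INTRODUCTION

This article asks how large a sample must be before links between clusters leave a trace in it. The question comes from gene expression analysis, where a gene may take part in several biological processes. Battle, Segal, and Koller (2005) modeled the expression of such a gene as a sum of process activities. Zhang (2013) extended their model to the epistatic mixture, in which up to $g$ primary clusters combine to form a further cluster. He also gave a bootstrap test, based on the Bayesian information criterion (BIC), of ordinary Gaussian mixtures against epistatic ones. His theory holds the order $m$ fixed while the sample size $n$ grows. It gives no sample size at which a test acquires power, and he left the cost of handling $O(m^g)$ components for further study.

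An epistatic mixture is itself a Gaussian mixture, so no test can separate the two classes uniformly. What can be tested is whether the cluster means obey more additive relations than unrelated means would. We therefore compare two mixtures with random means. They share their weights, their covariances, and the marginal law of each mean. The means are independent in the first and linked in the second. Apart from a miscellaneous cluster of fixed positive weight, the clusters have equal weights and covariance $\sigma^2I_p$, where $\sigma^p=m^{-\alpha}$.

For this pair, with $p$ and $g\ge 2$ fixed, the critical sample size is $m^{\beta_*}$ up to logarithmic factors, where

$$
\beta_*=\begin{cases} g-\alpha/4, & 0<\alpha\le 4/3,\\ g+1-\alpha, & 4/3\le\alpha\le g,\\ 1, & \alpha\ge g.\end{cases}\tag{1.1}
$$

The lower bound holds for all tests, so it limits every possible refinement of the bootstrap BIC test. We also prove a lower bound for low-degree statistics and show that its exponent is exact for $\alpha\le4$. For example, take Zhang's default $g=2$ and let the noise be comparable to the spacing of the clusters, so that $\alpha=2$. There are about $m^2/2$ clusters. An exhaustive search detects the links from about $m$ observations, whereas low-degree statistics need $m^{3/2}$.

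Optimality theory for Gaussian mixtures has dealt with estimating the mixing distribution (Wu and Yang 2020) and the order (Gassiat and Naulet 2026). The closest work on additive relations concerns sumsets. Erdős and Newman (1977) showed by counting that most sets of integers have no small additive basis, and our scan test rests on the same idea. Chen et al. (2024) proved query lower bounds for testing whether a subset of $\mathbb F_2^n$ is a sumset, and Abboud et al. (2024) proved that exact recognition is NP-complete. These results assume access to the set itself, whereas we see noisy draws from a possibly vanishing fraction of the clusters. Gong, Wu, and Xu (2026) studied a related unlabeled problem, the detection of hidden linear dependence in a broken sample. Boundaries attained jointly by a global statistic and a scan are familiar from submatrix and community detection (Butucea and Ingster 2013; Arias-Castro and Verzelen 2014). We know of no earlier detection boundary for links between mixture components.

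Section 2 specifies the two mixtures and Section 3 defines two tests. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendices.

## 2. MODEL SPECIFICATION

Fix integers $p\ge1$ and $g\ge2$, numbers $\alpha>0$ and $0<w_0<1$, and a nondegenerate Gaussian density $f_0$ on $\mathbb R^p$. Positive constants $c$ and $C$ depend only on these. Limits are taken as $m\to\infty$, and inequalities are asserted for large $m$. Put

$$Q=m^\alpha,\qquad \sigma=Q^{-1/p},\qquad \Lambda=(\log m)^{g-1},$$

and let $\phi_\theta$ be the $N(\theta,\sigma^2I_p)$ density. A *label* is a nonempty subset of $\{1,\dots,m\}$ with at most $g$ elements. Let $\Omega$ be the set of labels, so that $\tau=|\Omega|\sim m^g/g!$. Given means $\theta_d\in[0,1)^p$, the observations $X_1,\dots,X_n$ are independent with density

$$
f=w_0f_0+\frac{1-w_0}{\tau}\sum_{d\in\Omega}\phi_{\theta_d}.\tag{2.1}
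$$

Let $a_1,\dots,a_m$ be independent and uniform on $[0,1)^p$, and let $a_d$ be the coordinatewise fractional part of $\sum_{k\in d}a_k$. The hypotheses are

$$
H_0:\ \text{the }\theta_d\text{ are independent and uniform on }[0,1)^p,\qquad H_1:\ \theta_d=a_d\text{ for all }d.
$$

Write $P_0$ and $P_1$ for the resulting laws of the sample, and $E_0$ and $E_1$ for the expectations.

Under $H_1$, (2.1) is exactly an epistatic Gaussian mixture on $\mathbb R^p$ of order $2^pm$. To see this, take the primary means $a_k-z$ with $z\in\{0,1\}^p$, all with covariance $\sigma^2I_p$. Each coordinate of $\sum_{k\in d}a_k$ has integer part at most $|d|-1$. Hence $a_d=\sum_{k\in d}(a_k-z_{k,d})$ for suitable $z_{k,d}\in\{0,1\}^p$. Give this configuration weight $(1-w_0)/\tau$, give unused configurations weight zero, and let $f_0$ be the miscellaneous component. The resulting mixture belongs to all six covariance parameterizations of Zhang (2013).

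Let $1_d$ denote the indicator vector of $d$. We often use the following fact:

$$
1_{d_1},\dots,1_{d_r}\text{ linearly independent}\ \Longrightarrow\ a_{d_1},\dots,a_{d_r}\text{ independent and uniform}.\tag{2.2}
$$

It holds because every nontrivial character of $(a_{d_1},\dots,a_{d_r})$ then has mean zero. In particular, the means are pairwise independent under both hypotheses. The average density is $\bar f=w_0f_0+(1-w_0)h$ in both cases, where $h=\int_{[0,1)^p}\phi_\theta\,d\theta$.

## 3. MODEL-BASED INFERENCE

We define two tests. Both treat $m$, $g$, $\sigma$, $w_0$, and $f_0$ as known.

### 3.1 Fourier Test

Links produce quadruples of means with $\theta_1+\theta_2=\theta_3+\theta_4$ modulo one. Such quadruples are counted by a fourth Fourier moment, the additive energy (Tao and Vu 2006). Let $\chi_\xi(x)=e^{2\pi i\xi\cdot x}$, $\Xi=\mathbb Z^p\cap[1/\sigma,2/\sigma]^p$, and $\omega_\xi=e^{-2\pi^2\sigma^2|\xi|^2}$. Take four disjoint subsamples of size $n'=\lfloor n/4\rfloor$, and let $\hat f_j(\xi)$ be the average of $\chi_\xi$ over the $j$th. Define

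$$
U_n=\sum_{\xi\in\Xi}\hat f_1(\xi)\hat f_2(\xi)\overline{\hat f_3(\xi)\hat f_4(\xi)},\qquad M=\frac{(1-w_0)^4}{\tau^2}\sum_{\xi\in\Xi}\omega_\xi^4 .
$$

The Fourier test rejects $H_0$ when $\operatorname{Re}U_n>4M$. It takes $O(nQ)$ arithmetic operations and fits no mixture.

### 3.2 Scan Test

For a configuration $a=(a_1,\dots,a_m)$, define the periodic function and the set

$$\tilde f_a(x)=\frac1\tau\sum_{d\in\Omega}\sum_{z\in\mathbb Z^p}\phi_{a_d}(x+z),\qquad B_a=\{x\in\mathbb R^p:\tilde f_a(x)>1\}.$$

Sets of this type go back to Yatracos (1985). Let $\mathcal A$ consist of the configurations whose coordinates are multiples of $1/\lceil m^{2g}/\sigma\rceil$, so that $\log|\mathcal A|\asymp m\log m$. The scan test rejects $H_0$ when

$$
\max_{a\in\mathcal A}\Big\{\frac1n\sum_{i=1}^n1(X_i\in B_a)-\int_{B_a}\bar f\Big\}>t_n,\qquad t_n=2\Big\{\frac{\log|\mathcal A|}{\min(n,\tau)}\Big\}^{1/2}.
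$$

## 4. THEORETICAL PROPERTIES

All statements in this section concern the hypotheses of Section 2. A test is *consistent* if both of its error probabilities tend to zero.

### 4.1 Detection Boundary

We begin with the performance of the two tests.

**Proposition 4.1.** If $n/\max(m^{g-\alpha/4},m^{g/2})\to\infty$, then $U_n/M$ converges in $L^2$ to $2$ under $H_0$ and to $\binom{2g}{g}$ under $H_1$. In particular, the Fourier test is consistent.

**Proposition 4.2.** If $\alpha>1$ and $n/\{\max(m,m^{g+1-\alpha})\log m\}\to\infty$, then the scan test is consistent.

The main theorem says that no test improves on the better of these two by more than a logarithmic factor.

**Theorem 1.** Let $\beta_*$ be given by (1.1).

(a) If $n=o\{m^{\beta_*}/(\log m)^{g-1}\}$, then the total variation distance between $P_0$ and $P_1$ tends to zero.

(b) If $n/(m^{\beta_*}\log m)\to\infty$, then the Fourier test is consistent when $\alpha\le4/3$, and the scan test is consistent when $\alpha>4/3$.

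*Remark 4.1.* In the range of part (a), take any test, randomized or not, whose rejection probability under $P_0$ is at most $\delta$. Then its power is at most $\delta+o(1)$ at some epistatic mixture of order $2^pm$ of the form (2.1). This applies to the bootstrap BIC test with any penalty and any calibration.

*Remark 4.2.* Neither $P_0$ nor $P_1$ is a product measure, and we compare them by cutting the links one at a time, in the manner of Lindeberg. Informally, let $\lambda\asymp n/m^g$ be the expected number of observations per cluster. To notice that the link $d=T_1\cup T_2$ has been cut, a test must combine information on four things:

- the position of cluster $d$;
- the position of the group of clusters that meet $d$ in $T_1$;
- the position of the corresponding group for $T_2$;
- the remaining primary means, which fix the shapes of these groups.

We mask each of the four with its own share of the miscellaneous observations, much as in the privacy blanket of Balle et al. (2019). Four small factors then multiply:

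$$(\lambda Q/m^g)^{1/2}\,(\lambda/m^{|T_1|})^{1/2}\,(\lambda/m^{|T_2|})^{1/2}\,\lambda^{1/2}=\lambda^2Q^{1/2}/m^g .$$

Summing over the links gives the first line of (1.1). The masking requires $\lambda Q/m$ to be small, which gives the second.

### 4.2 Low-Degree Statistics

A statistic has *degree at most $D$* if it is a sum of functions, square integrable under both laws, each depending on at most $D$ observations. This is the coordinate degree of Hopkins (2018) and Kunisky (2024). It covers polynomials of degree $D$, and $U$-statistics of order $D$ with kernels that may change with $m$. Following the notion of separation in Bandeira et al. (2022), define

$$
\mathrm{Sep}_D=\sup_F\frac{|E_1F-E_0F|}{\mathrm{sd}_0(F)+\mathrm{sd}_1(F)},
$$

where $F$ ranges over the nonconstant real statistics of degree at most $D$. Put

$$
\gamma=\begin{cases}\alpha/4,&\alpha\le4,\\ \min\{g/2,\ \max(\alpha/2-1,\ \alpha-g)\},&\alpha>4.\end{cases}
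$$

**Theorem 2.** If $D=D(m)\ge1$ and $nD^{2g}=o(m^{g-\gamma})$, then $\mathrm{Sep}_D\to0$. Conversely, if $\alpha\le4$ or $g=2$, and $n/m^{g-\gamma}\to\infty$, then $\mathrm{Sep}_4\to\infty$.

The exponent $g-\gamma$ exceeds $\beta_*$ exactly when $\alpha>4/3$ and either $g\ge3$ or $\alpha<4$. For $n=m^\beta$ with $\beta_*<\beta<g-\gamma$, the scan test is consistent, although statistics of degree up to a positive power of $m$ fail to separate the hypotheses. Table 1 gives the complete picture for pairwise links.

*Table 1. Exponent of $m$ in the critical sample size when $g=2$*

| | $\alpha\le4/3$ | $4/3\le\alpha\le2$ | $2\le\alpha\le4$ | $\alpha\ge4$ |
|---|---|---|---|---|
| All tests | $2-\alpha/4$ | $3-\alpha$ | $1$ | $1$ |
| Low-degree statistics | $2-\alpha/4$ | $2-\alpha/4$ | $2-\alpha/4$ | $1$ |

### 4.3 Locating the Primary Clusters

A fixed grid of about $m$ points approximates every $a_k$ to within $O(m^{-1/p})$. The next result gives a range in which the data cannot improve on this order.

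**Proposition 4.3.** Suppose that $H_1$ holds, $n=O(m^{g+1-\alpha})$, and $0<\varepsilon=o(m^{-1/p})$. For any data-dependent set $\hat A$ of at most $2^pm$ points, the expected proportion of the $a_k$ within distance $\varepsilon$ of $\hat A$ tends to zero.

Thus, for $\alpha<4/3$, there is a polynomial range of sample sizes in which links are detected reliably while almost none of the $a_k$ can be located in this sense.

## 5. DISCUSSION

The boundary (1.1) always lies below the number of clusters, so links can be detected when most clusters contribute no observation. The value $\alpha=4/3$ separates two kinds of difficulty. Below it, a simple statistic is optimal, but a significant result need not support the fitted primary clusters. Above it, outside the case $g=2$, $\alpha\ge4$, the optimal sample size is beyond the reach of low-degree statistics.

The lower bounds are attained within Zhang's model and therefore limit any guarantee for that model. The matching upper bounds are proved only for the hypotheses of Section 2, and other weights may give other exponents. For $\alpha<g$, the proof of Theorem 1(a) uses $w_0>0$. Theorem 2 is evidence of computational hardness, not a proof of it for all algorithms. We have not determined the logarithmic factors, nor the exact low-degree exponent when $g\ge3$ and $\alpha>4$.

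## APPENDIX A: TECHNICAL DETAILS OF THE TWO TESTS

For a random element $V$ of a Hilbert space, write $\|V\|_r=(E\|V\|^r)^{1/r}$. The first lemma iterates a known two-term inequality (see Rio 2009 for the real case).

**Lemma A.1.** Let $x_1,x_2,\dots$ be independent. For each $e$ in a finite family of distinct finite index sets, let $V_e$ be a bounded Hilbert-valued function of $(x_k)_{k\in e}$ with mean zero in each of these variables. Then, for even $r\ge2$,

$$\Big\|\sum_eV_e\Big\|_r^2\le\sum_e(r-1)^{|e|}\|V_e\|_r^2 .$$

*Proof.* Suppose that $X$ and $Y$ are bounded and $E(Y\mid X)=0$. Put $\varphi(t)=\epsilon+E\|X+tY\|^r$ with $\epsilon>0$. Then $\varphi'(0)=0$, and Hölder's inequality gives $\varphi''\le r(r-1)\varphi^{1-2/r}\|Y\|_r^2$. Hence $(\varphi^{2/r})''\le2(r-1)\|Y\|_r^2$. Integrating and letting $\epsilon\to0$ yields

$$\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2 .$$

Apply this with $Y=\sum_{e\ni1}V_e$ and $X=\sum_{e\not\ni1}V_e$. Then split each part according to the index $2$, and so on. □

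Let $Z(\xi)=\tau^{-1/2}\sum_d\chi_\xi(\theta_d)$. By Lemma A.1, each moment of $Z(\xi)$ is bounded uniformly over $\xi\in\mathbb Z^p\setminus\{0\}$, under both hypotheses.

**Lemma A.2.** Consider an average over a growing finite set of integer frequencies with positive coordinates, with weights whose ratios are bounded. The average of $|Z(\xi)|^2$ converges in $L^2$ to $1$. The average of $|Z(\xi)|^4$ converges in $L^2$ to $2$ under $H_0$ and to $\binom{2g}g$ under $H_1$.

*Proof.* Let $\xi\ne\zeta$ be two such frequencies, possibly depending on $m$. For uniform $x$, the bounded vector $(\chi_\xi(x),\chi_\zeta(x))$ has the same first two moments as a pair $(N_1,N_2)$ of independent standard complex normal variables. Under $H_0$, the central limit theorem gives $(Z(\xi),Z(\zeta))\to(N_1,N_2)$ in law.

Under $H_1$, the variables $z_k=\chi_\xi(a_k)$ are independent and uniform on the circle. The difference $g!\sqrt\tau Z(\xi)-(\sum_kz_k)^g$ is a combination of $O(m^{g-1})$ orthonormal monomials with bounded coefficients. The limit is therefore $(N_1^g,N_2^g)/\sqrt{g!}$.

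All moments converge, and they do so uniformly because the sequence of frequencies was arbitrary. The covariances between distinct terms of each average thus tend to zero uniformly. Finally, $E|N_1|^{2j}=j!$. □

*Proof of Proposition 4.1.* Let $\hat f(\xi)=\int\chi_\xi f$, so that

$$\hat f(\xi)=(1-w_0)\omega_\xi Z(\xi)/\sqrt\tau+w_0\hat f_0(\xi).$$

On $\Xi$ we have $\omega_\xi\ge c$, and $\hat f_0(\xi)$ is smaller than any power of $1/m$. Also $|\Xi|\asymp Q$, so $M\asymp Q/\tau^2$. Put $R=E(U_n\mid\theta)=\sum_{\Xi}|\hat f(\xi)|^4$. By Lemma A.2, $R/M$ has the stated limits in $L^2$.

Conditional independence of the subsamples gives

$$
E(|U_n|^2\mid\theta)=\sum_{\xi,\zeta\in\Xi}\Big|\Big(1-\frac1{n'}\Big)\hat f(\xi)\overline{\hat f(\zeta)}+\frac{\hat f(\xi-\zeta)}{n'}\Big|^4 .
$$

Since $\sum_{\xi\in\mathbb Z^p}|\hat f_0(\xi)|^4<\infty$, we have $\sum_{\xi,\zeta}E|\hat f(\xi-\zeta)|^4\le C(Q+Q^2/\tau^2)$. By Minkowski's inequality,

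$$(E|U_n|^2)^{1/4}\le(ER^2)^{1/4}+Cn^{-1}(Q+Q^2/\tau^2)^{1/4}.$$

The assumption on $n$ makes the last term $o(M^{1/2})$. Hence $E|U_n-R|^2=E|U_n|^2-ER^2=o(M^2)$. □

*Proof of Proposition 4.2.* Under $H_0$, apply Hoeffding's inequality once to the sample given $\theta$ and once to the $\tau$ independent means. The rejection probability is at most

$$|\mathcal A|\big(e^{-nt_n^2/2}+e^{-\tau t_n^2/2}\big)\le2/|\mathcal A| .$$

Under $H_1$, put $Q'=\min(Q,m^g)$ and $s=Q'^{-1/p}\ge\sigma$. Let $K+1$ be the periodized $N(0,s^2I_p)$ density, and set $u=\tau^{-1}\sum_dK(\cdot-a_d)$. In this proof, function norms are taken over the unit cube. Since $u$ is a smoothing of $\tilde f_a-1$, we have $\|\tilde f_a-1\|_1\ge\|u\|_1$. Parseval's identity and Lemma A.2, applied to the frequencies in $[1/s,2/s]^p$, give $\|u\|_2^2\ge cQ'/\tau$ with probability tending to one.

Now expand $E\|u\|_4^4$ over quadruples of labels. A term vanishes if some index lies in exactly one of the four labels, which leaves $O(m^{2g})$ terms. We have $\|K\|_1\le2$ and $\|K\|_\infty\le CQ'$. By (2.2), a term containing two different labels is at most $CQ'^2$. Each of the other $\tau$ terms is at most $CQ'^3$. Thus $E\|u\|_4^4\le CQ'^2/\tau^2$.

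Hölder's inequality gives $\|u\|_1\ge\|u\|_2^3/\|u\|_4^2$, so $(Q'/\tau)^{1/2}/\|u\|_1=O_p(1)$. The assumptions imply $t_n=o\{(Q'/\tau)^{1/2}\}$. Choose $a'\in\mathcal A$ with $\|\tilde f_a-\tilde f_{a'}\|_1\le Cm^{-2g}$. Its term in the scan equals

$$\tfrac12(1-w_0)\|\tilde f_a-1\|_1+O(m^{-2g})+O_p(n^{-1/2}),$$

which exceeds $t_n$ with probability tending to one. □

## APPENDIX B: REDUCTION TO POISSON PROCESSES

**Lemma B.1.** Let $\nu$ be the uniform law on $[0,1)^p$, or on the grid $\mathbb G=\{0,1/q,\dots,1-1/q\}^p$ with $q\ge1/\sigma$. Let $h=\int\phi_\theta\,d\nu(\theta)$. For all sufficiently small $\sigma$ and all $\theta$ in the cube or grid, respectively,

$$\int\phi_\theta^2/h\le C\sigma^{-p},\qquad h\le Cf_0 .$$

*Proof.* The set $B=\{\theta':|\theta'-\theta|_\infty\le\sigma\}$ has $\nu(B)\ge c\sigma^p$. By Jensen's inequality, $1/h\le\nu(B)^{-2}\int_B\phi_{\theta'}^{-1}d\nu(\theta')$. On $B$ we have $\int\phi_\theta^2/\phi_{\theta'}=e^{|\theta-\theta'|^2/\sigma^2}\le e^p$, which proves the first bound.

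For the second, $\phi_\theta(x)$ is at most $C\exp\{-\mathrm{dist}(x,[0,1]^p)^2/(4\sigma^2)\}$ times the $N(\theta,2\sigma^2I_p)$ density at $x$. The $\nu$-average of the latter density is bounded. □

For the rest of this appendix, put $\lambda=2n(1-w_0)/\tau$ and assume that

$$
\lambda\Lambda Q^{1/4}\to0,\qquad \lambda\Lambda Q/m\to0.\tag{B.1}
$$

*Discretization.* Take a prime $q\asymp m^{2g+\alpha}$. Round the $\theta_d$ under $H_0$, and the $a_k$ under $H_1$, down to $\mathbb G$. Unless some coordinate of some mean lies in $[0,g/q)$, every mean moves by at most $C/q$. Each law therefore changes in total variation by at most $C\{\tau/q+n/(q\sigma)\}=o(1)$.

We may thus take "uniform" to mean uniform on the group $\mathbb G\cong\mathbb F_q^p$, and redefine $h$ accordingly. Fact (2.2) then holds with linear independence over $\mathbb F_q$. Put $\psi_\theta=\phi_\theta/h-1\in L^2(h)$. It has mean zero in $\theta$, and $\|\psi_\theta\|^2\le CQ$.

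*Poissonization.* Replace the sample by a Poisson process with intensity $2nf$. Its number of points does not depend on the means and is at least $n$ with probability at least $1/2$. It therefore suffices to bound the total variation distance for this process. Given the means, it is a superposition of independent processes with intensities $\lambda\phi_{\theta_d}$ and $2nw_0f_0$. By Lemma B.1, the last of these splits into $2^g+1$ independent *shares* of intensity $bh$, where $b=cn$, and an independent remainder.

*Likelihood ratios.* Superpose one share and $N$ clusters with means $\vartheta=(\vartheta_1,\dots,\vartheta_N)$. Let $1+\ell(\vartheta)$ be the density of this process relative to the Poisson law $\Pi$ with intensity $(b+\lambda N)h$. The usual formula for Poisson likelihood ratios gives

$$
\langle\ell(\vartheta),\ell(\vartheta')\rangle_{L^2(\Pi)}=\exp\Big\{\rho\Big\langle\sum_j\psi_{\vartheta_j},\sum_j\psi_{\vartheta'_j}\Big\rangle\Big\}-1,\qquad \rho=\frac{\lambda^2}{b+\lambda N}\le\frac{C\lambda}{m^g}.\tag{B.2}
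$$

For a function $u$ from $\mathbb G$ to a real Hilbert space, define

$$\|u\|_{\rm op}=\sup\{\|E[v(x)u(x)]\|:\ Ev(x)^2\le1\},$$

where $x$ is uniform. If $x_1,\dots,x_r$ are independent and uniform, then every square integrable Hilbert-valued random element $V$ satisfies

$$
\|E[V\otimes u_1(x_1)\otimes\cdots\otimes u_r(x_r)]\|\le(E\|V\|^2)^{1/2}\prod_j\|u_j\|_{\rm op}.\tag{B.3}
$$

To see this, replace $V$ by $E(V\mid x_1,\dots,x_r)$ and recall that the norm of a tensor product of Hilbert space operators is the product of their norms.

The next lemma says that a share masks a common shift of a whole group of clusters. We set $a_\emptyset=0$.

**Lemma B.2.** Let $1\le t\le g$, and let $\mathcal F$ be a family of distinct subsets of $\{1,\dots,m\}$ of size at most $g-t$. Write $\ell(x,a)=\ell((x+a_e)_{e\in\mathcal F})$. There is a set $G$ of pairs $(x,a)$, involving only the $a_k$ that occur in $\mathcal F$, such that $\tilde\ell=\ell\,1_G$ has the following properties.

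(i) For each $x$, $P\{(x,a)\notin G\}\le m^{-3g}$.

(ii) For all $x$ and $a$, $\|\tilde\ell(x,a)\|\le1$ and $\|\tilde\ell(\cdot,a)\|_{\rm op}^2\le C\lambda\Lambda m^{-t}$.

(iii) If all members of $\mathcal F$ have size $g-t$, then $\tilde\ell$ is unchanged when $y\in\mathbb G$ is added to every $a_k$ and $(g-t)y$ is subtracted from $x$.

*Proof.* Put $s(x,a)=\sum_e\psi_{x+a_e}$. Define $G$ by the two conditions

$$
\|s(x,a)\|^2\le C_1m^{g-t}Q\Lambda,\qquad \max_{\chi\ne1}\Big|\sum_e\chi(a_e)\Big|^2\le C_1m^{g-t}\Lambda,
$$

where $\chi$ runs over the characters of $\mathbb G$. Property (iii) is immediate. There are $O(m^{g-t})$ sets $e$, each of size at most $g-1$, and polynomially many characters. Lemma A.1, with $r$ an even integer near a large multiple of $\log m$, and Markov's inequality give (i) for large $C_1$.

On $G$, (B.1) gives $\rho\|s\|^2\le1/2$, so $\|\tilde\ell\|\le1$ by (B.2). If the second condition fails, then $\tilde\ell(\cdot,a)=0$. Otherwise fix $a$, take $v$ with $Ev^2\le1$, and put $v^*(\theta)=\sum_ev(\theta-a_e)$. Then

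$$E_x[v(x)s(x,a)]=E_\theta[v^*(\theta)\psi_\theta].$$

The right side is the conditional mean of $v^*(\theta)-Ev^*$ given one observation from $\phi_\theta$. Its squared norm is at most $\operatorname{var}v^*$, which is at most $C_1m^{g-t}\Lambda$ by Parseval's identity. Hence $\|s(\cdot,a)\|_{\rm op}^2\le C_1m^{g-t}\Lambda$.

Expand the exponential in (B.2) and apply (B.3) with $V=v1_Gs^{\otimes(j-1)}$. This gives

$$
\|E_x[v\tilde\ell]\|^2=\sum_{j\ge1}\frac{\rho^j}{j!}\|E_x[v1_Gs^{\otimes j}]\|^2\le2\rho\|s(\cdot,a)\|_{\rm op}^2\le C\lambda\Lambda m^{-t}.\qquad\square
$$

## APPENDIX C: LEMMAS AND THE PROOFS

Call a nonempty family of distinct labels *closed* if every index that it covers lies in at least two of its members. A closed family of $k$ labels covers at most $gk/2$ indices.

When $n\le\tau/2$, we generate the sample of Section 2 as follows. Let $\mathcal P$ record which observations are miscellaneous and how the others fall into blocks with a common label. Independently, draw a uniformly random sequence $e_1,\dots,e_n$ of distinct labels, and give label $e_l$ to the $l$th block.

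*Proof of Theorem 1.* Part (b) follows from Propositions 4.1 and 4.2.

For part (a), first let $\alpha\ge g$, so that $n=o(m)$. The support of a nontrivial linear relation among $1_{e_1},\dots,1_{e_n}$ is a closed family. The probability that such a family exists is at most

$$
\sum_{k=2}^n\binom nk\binom m{\lfloor gk/2\rfloor}\Big(\frac{Ck}m\Big)^{gk}\le\sum_{k=2}^n\Big\{\frac{Cn}k\Big(\frac km\Big)^{g/2}\Big\}^k\le\sum_{k\ge2}\Big(\frac{Cn}m\Big)^k\to0 .
$$

When there is no relation, (2.2) shows that the conditional law of the sample is the same under both hypotheses.

Now let $\alpha<g$. Then (B.1) holds, and we use the reductions of Appendix B. Let $F$ be a function of the point process with $|F|\le1$. Order the labels by nondecreasing size. Starting from $H_1$, replace the means by independent uniform variables one at a time in this order. Let $\delta_d$ be the decrease in $EF$ when $\theta_d$ is replaced, so that $E_1F-E_0F=\sum_d\delta_d$.

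*Step 1: Expansion of $\delta_d$.* Fix $d$. Let $\mathcal L$ be the set of labels after $d$, and put $\bar a=(a_k)_{k\notin d}$. Split the process into the following parts, which are independent given $a$.

- $Y_*$ consists of cluster $d$ and one share.
- For each nonempty $T\subseteq d$, $Y_T$ consists of one share and the clusters $d'\in\mathcal L$ with $d'\cap d=T$.
- $Y_\emptyset$ consists of everything else, including at least one share. Its law depends on $a$ only through $\bar a$.

The density of $Y_T$ is $1+\ell_T(a_T,\bar a)$. Lemma B.2 applies to it with $t=|T|$ and $\mathcal F=\{d'\setminus d:d'\in\mathcal L,\ d'\cap d=T\}$. The density of $Y_*$ is $1+\ell_*(a_d)$ before the replacement and $1+E\ell_*(a_d)$ after it. By (B.2), their difference $\ell_*^\circ(a_d)$ satisfies $E\|\ell_*^\circ(a_d)\|^2\le C\lambda Q/m^g$.

For values $y=(y_*,(y_T))$ of the parts other than $Y_\emptyset$, put

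$$\Phi(\bar a)(y)=E\Big[F\Big(y_*+\sum_Ty_T+Y_\emptyset\Big)\,\Big|\,\bar a\Big].$$

We regard $\Phi(\bar a)$ as an element of $L^2$ of the product of the reference laws. It is bounded by one.

Both $1+\ell_T$ and $1+\tilde\ell_T$ are probability densities. By Lemma B.2(i), replacing the first by the second therefore costs $O(m^{-3g})$. Expanding the product over $T$ gives

$$
\delta_d=\sum_{\mathcal T}E\langle\Phi(\bar a),W_{\mathcal T}(\bar a)\rangle+O(m^{-3g}),\qquad W_{\mathcal T}(\bar a)=E\Big[\ell_*^\circ(a_d)\otimes\bigotimes_{T\in\mathcal T}\tilde\ell_T(a_T,\bar a)\,\Big|\,\bar a\Big].
$$

Here $\mathcal T$ runs over the boundedly many families of nonempty subsets of $d$, and omitted tensor factors equal the constant function $1$.

If $1_d$ is not in the $\mathbb F_q$-span of $\{1_T:T\in\mathcal T\}$, then $a_d$ is independent of $(a_T)_{T\in\mathcal T}$, and $W_{\mathcal T}=0$. Otherwise choose $T_1,\dots,T_r\in\mathcal T$ whose indicators form a basis of the span. These sets cover $d$, and $a_{T_1},\dots,a_{T_r}$ are independent and uniform. Apply (B.3) given $\bar a$, placing $\ell_*^\circ$ and the nonbasis factors in $V$. Lemma B.2(ii) gives, for every $\bar a$,

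$$
\|W_{\mathcal T}(\bar a)\|\le C(\lambda Q/m^g)^{1/2}(\lambda\Lambda)^{r/2}m^{-|d|/2}.\tag{C.1}
$$

*Step 2: Labels with $|d|<g$.* We have $r\ge1$ and $\lambda\Lambda\le1$, and there are at most $m^j$ labels of size $j$. Hence (C.1) yields

$$
\sum_{|d|<g}|\delta_d|\le C\lambda(Q\Lambda/m)^{1/2}+o(1).\tag{C.2}
$$

*Step 3: Labels with $|d|=g$.* We claim that every family $\mathcal T$ satisfies

$$
|E\langle\Phi,W_{\mathcal T}\rangle|\le C\lambda^2Q^{1/2}\Lambda^{3/2}m^{-g}.\tag{C.3}
$$

No member of $\mathcal L$ contains $d$, so $\tilde\ell_d=0$. We may therefore assume that $d\notin\mathcal T$ and that $1_d$ lies in the span, which forces $r\ge2$. If $r\ge3$, then (C.3) follows from (C.1).

Let $r=2$, and write $1_d=c_11_{T_1}+c_21_{T_2}$. The proper subsets $T_1$ and $T_2$ cover $d$, so each has an element outside the other. Thus $c_1=c_2=1$, and the two sets partition $d$. The only other nonzero indicator in their span is $1_d$, so $\mathcal T=\{T_1,T_2\}$.

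All members of $\mathcal L$ now have size $g$. For $z\in\mathbb G$, add $z$ to every coordinate of $\bar a$ and subtract $(g-|T_j|)z$ from $a_{T_j}$, for $j=1,2$. This preserves the joint law of $(\bar a,a_{T_1},a_{T_2})$. By Lemma B.2(iii), it leaves both factors $\tilde\ell_{T_j}$ unchanged. It moves $a_d=a_{T_1}+a_{T_2}$ to $a_d-gz$. Averaging over $z$, and using that $q>g$ is prime, we obtain $EW_{\mathcal T}(\bar a)=0$. Consequently,

$$|E\langle\Phi,W_{\mathcal T}\rangle|\le(E\|\Phi-E\Phi\|^2)^{1/2}\sup_{\bar a}\|W_{\mathcal T}(\bar a)\| .$$

By (C.1), the claim will follow once we prove that

$$
E\|\Phi-E\Phi\|^2\le C\lambda\Lambda.\tag{C.4}
$$

*Step 4: Proof of (C.4).* Fix $y$ and $k\notin d$, and condition on the coordinates $a_{-k}$ of $\bar a$ other than $a_k$. Separate from $Y_\emptyset$ one share together with those of its clusters $d'\in\mathcal L$ that contain $k$. This part has density $1+\ell(a_k,a_{-k})$, to which Lemma B.2 applies with $t=1$. The rest of $Y_\emptyset$ does not involve $a_k$. Integrating it out gives

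$$\Phi(\bar a)(y)=\langle F_k,\,1+\ell(a_k,a_{-k})\rangle,$$

where $|F_k|\le1$ and $F_k$ does not depend on $a_k$.

We always have $|\langle F_k,\ell\rangle|\le2$. Since an operator and its adjoint have the same norm, Lemma B.2 gives

$$
E\operatorname{var}\{\Phi(\bar a)(y)\mid a_{-k}\}\le E\langle F_k,\tilde\ell\rangle^2+4m^{-3g}\le C\lambda\Lambda/m .
$$

The last step uses $\lambda\ge cm^{-g}$. The Efron–Stein inequality (Steele 1986) states that the variance of a function of independent variables is at most the sum over $k$ of its expected conditional variances given all variables but the $k$th. Hence $\operatorname{var}\Phi(\bar a)(y)\le C\lambda\Lambda$. Integrating over $y$ proves (C.4).

Combining (C.2) and (C.3), we obtain, uniformly in $F$,

$$
|E_1F-E_0F|\le C\lambda^2Q^{1/2}\Lambda^{3/2}+C\lambda(Q\Lambda/m)^{1/2}+o(1).
$$

This tends to zero by (B.1). □

For Theorem 2 we need to bound the number of linear relations among a few labels. Call a family *sparse* if each nonempty subfamily of $j$ labels covers more than $\gamma j$ indices.

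**Lemma C.1.** Suppose that a closed sparse family of $k$ labels covers $v$ indices, and that its indicator vectors have rank $k-\kappa$ over $\mathbb Q$. Then

$$\alpha\kappa\le\gamma k+gk-2v .$$

*Proof.* If $\gamma=g/2$, no closed family is sparse. Assume therefore that $\gamma<g/2$.

Let $g\ge3$. Then $\gamma\ge\max(\alpha/4,\alpha/2-1,\alpha-g)$. Starting from the empty family, repeatedly add a minimal set of further members that raises the dimension of the space of linear relations. By minimality, each step raises it by exactly one, and the new relation has a nonzero coefficient on every added label. Every newly covered index therefore lies in at least two added labels. If a step adds $j$ labels and $u$ indices, we claim that $\gamma j+gj-2u\ge\alpha$.

- If $j=1$, then $u=0$, and $\gamma+g\ge\alpha$.
- If $j=2$, the new indices lie in two distinct labels. So $u\le g-1$, and $2\gamma+2\ge\alpha$.
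- If $j=3$ and $2u=3g$, then all three labels have size $g$, and all their indices are new and lie in exactly two of them. Each pair then shares $g/2$ indices, so the three coefficients are pairwise opposite. This is impossible. Hence $3g-2u\ge1$, and $3\gamma+1\ge2(\alpha/4)+\alpha/2=\alpha$.
- If $j\ge4$, then $2u\le gj$ and $\gamma j\ge\alpha$.

After $\kappa$ steps, add all remaining labels. Because the family is closed, $2u\le gj$ holds for this last addition too. Summing over the steps proves the lemma for $g\ge3$.

Let $g=2$, so that $\alpha=4\gamma$. Both sides of the inequality are additive over connected components, so assume that the family is connected. Put $j=k-v\ge0$. Consider the equations $\sum_{i\in d}x_i=0$, one for each member $d$. Their solution space has dimension $\eta=1$ if the family is a bipartite graph with no singleton label, and $\eta=0$ otherwise. Thus $\kappa=j+\eta$, and we must show that $\gamma(3j+4\eta-v)\le2j$.

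Sparsity gives $\gamma<v/(v+j)$, so it suffices that

$$4\eta v\le v^2-jv+2j^2 .$$

The right side is at least $7v^2/8$, which settles the cases $\eta=0$ and $v\ge5$. The only remaining family is the four-cycle, for which equality holds. □

*Proof of Theorem 2.* The second assertion follows from Proposition 4.1, since $\operatorname{Re}U_n$ has degree four. For the first, we condition away dense families of labels, as Dhawan, Mao, and Wein (2023) did for subhypergraphs.

*Step 1: Conditioning.* A *pattern* is a sequence of $k$ distinct labels up to a permutation of the indices. There are at most $(gk+1)^{gk}$ patterns. Any $k$ prescribed terms of $e_1,\dots,e_n$ form a given pattern on $v$ indices with probability at most $m^v(cm^g)^{-k}$.

Let $\mathcal E$ be the event that every subfamily of at most $D$ of the $e_l$ is sparse. Then

$$P(\mathcal E^c)\le\sum_{k\ge1}(CD^gnm^{\gamma-g})^k\to0 .$$

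Fix an integer $J>g/\gamma$. The probability that some block has more than $J$ observations is at most $\tau(n/\tau)^J=o(1)$. Let $\mathcal G$ be the event that $\mathcal E$ holds and no block is that large. It has the same probability under both hypotheses.

*Step 2: Hoeffding decomposition.* Fix $\mathcal P$ with blocks of size at most $J$. Under $H_0$, the blocks and the miscellaneous observations are independent, and their law does not depend on the labels. Let $r_l(\theta)$ be the density of block $l$ with mean $\theta$, divided by its null density. The likelihood ratio given $\mathcal P$ and $\mathcal E$ is $L=E[\prod_lr_l(a_{e_l})\mid\mathcal E]$. Its Hoeffding component on a set $I$ of blocks is

$$L_I=E\Big[\prod_{l\in I}\{r_l(a_{e_l})-1\}\,\Big|\,\mathcal E\Big].$$

Condition further on the pattern of $(e_l)_{l\in I}$. The expectation over $a$ vanishes unless the pattern is closed. For a closed pattern, it is an orthogonal projection of $E_a\prod_{l\in I}r_l(a_{e_l})$. Its squared norm is therefore at most

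$$E_{a,a'}\prod_{l\in I}K_l(a_{e_l},a'_{e_l}),\qquad K_l(\theta,\theta')=E_0[r_l(\theta)r_l(\theta')\mid\mathcal P],$$

where $a'$ is an independent copy of $a$.

The kernel $K_l$ is nonnegative and has integral one. It is also at most $CQ$. This follows from the Cauchy–Schwarz inequality, the sufficiency of the block average, and Lemma B.1 with $\sigma$ divided by the square root of the block size. Bound by $CQ$ the $\kappa$ factors outside a basis of the labels. By (2.2), the remaining product has mean one. The squared norm is thus at most $(CQ)^\kappa$.

For $|I|\le D$, only sparse patterns occur on $\mathcal E$. The triangle inequality over patterns and Lemma C.1 give, for $k\le D$,

$$
\sum_{|I|=k}\|L_I\|^2\le4n^k(gk+1)^{2gk}\max\big\{m^{2v}(cm^g)^{-2k}(CQ)^\kappa\big\}\le(CD^{2g}nm^{\gamma-g})^k ,
$$

where the maximum is over closed sparse patterns and is zero if there are none. Hence $\sum_{1\le|I|\le D}\|L_I\|^2=o(1)$, uniformly in $\mathcal P$.

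*Step 3: Conclusion.* A statistic $F$ of degree at most $D$ has no Hoeffding component on more than $D$ blocks. By the Cauchy–Schwarz inequality,

$$|E_1(F\mid\mathcal P,\mathcal E)-E_0(F\mid\mathcal P,\mathcal E)|\le o(1)\,\mathrm{sd}_0(F\mid\mathcal P).$$

Averaging over $\mathcal P$ gives $|E_1(F\mid\mathcal G)-E_0(F\mid\mathcal G)|\le o(1)\,\mathrm{sd}_0(F)$. Finally, for $i=0,1$,

$$|E_i(F\mid\mathcal G)-E_iF|\le\mathrm{sd}_i(F)\,P(\mathcal G^c)^{1/2}/P(\mathcal G)=o(1)\,\mathrm{sd}_i(F).$$

These bounds are uniform in $F$, so $\mathrm{Sep}_D\to0$. □

*Proof of Proposition 4.3.* By pairwise independence of the means and Lemma B.1, the mutual information between $a$ and the sample satisfies

$$\mathcal I\le n\,E\int(f-\bar f)^2/\bar f\le CnQ/\tau=O(m).$$

Let $N$ count the $a_k$ within distance $\varepsilon$ of $\hat A$, and put $\pi_m=2^pm(2\varepsilon)^p\to0$. If $a$ were independent of the sample, then $N$ given $\hat A$ would be binomial with success probability at most $\pi_m$. Under this product law, $\pi_m^{-N}$ has mean at most $2^m$. The variational inequality for relative entropy gives

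$$\log(1/\pi_m)\,E_1N\le\mathcal I+m\log2 .$$

Hence $E_1N=o(m)$. □
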